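# Learning Nested Halfspace, Nested Ellipsoid and Uphill Tree Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalai showed that Lipschitz nested halfspace functions and uphill decision trees can be learned from labeled examples. We ask whether such functions can be learned when they are probability densities and the examples have no labels. For both classes the answer is yes.

We give a polynomial-time algorithm that learns, in total variation, any density on a convex body whose superlevel sets are cut out by halfspaces or ellipsoids. The contours may change direction, center and shape from level to level. No continuity is assumed, and the running time depends only polylogarithmically on the height of the density.

We also show that distributions on $\{0,1\}^n$ computed by uphill decision trees of any size can be learned properly and efficiently from $O(n\log n/\epsilon^3)$ samples, and that this is optimal. Not knowing the tree costs a factor of $\Theta(\log n)$ over Birgé's bound for a known order.

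## 1 Introduction

Suppose that a shop records the configurations of a product that customers bought, and nothing about those they rejected. It may be reasonable to assume that better configurations are bought more often. The monotone structure then belongs to the distribution of the data, and there is no label to predict.

Kalai [14] introduced two classes of functions that are monotone along an unknown ordering of a high-dimensional space: *nested halfspace functions* (NHFs) and *uphill decision trees*. He studied them as regression functions, and we study them as densities. The learner receives independent samples from an unknown density $p$. With probability at least $9/10$, it must output an efficiently computable function $\hat p\ge0$ such that
$$\|\hat p-p\|_1\le\epsilon .$$

*Remark 1.* A standard reduction to regression labels the data 1 and labels uniform noise 0 (see, e.g., [12]). It is not enough here, because $p$ typically lives on an exponentially small part of its domain. The indicator of any small set containing that part has small regression error, yet says almost nothing about $p$.

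*Remark 2.* In the continuous case, some bound on $p$ is needed. Birgé [2] showed that learning decreasing densities on $[0,1]$ of height at most $M$ takes $\Theta(\log M/\epsilon^3)$ samples. We therefore aim for time polynomial in $\log M$, which allows $M$ to be exponential in the dimension.

### 1.1 Nested Halfspaces and Nested Ellipsoids

Let $K\subset\mathbb R^n$ be a convex body. Call a measurable $p:K\to[0,\infty)$ a *nested quadric function* (NQF) if, for every $t>0$, there is a nonzero concave polynomial $q$ of degree at most 2 such that
$$q\ge0\ \text{ on }\{p>t\},\qquad q\le 0\ \text{ on }\{p\le t\}.\tag{1}$$
Linear $q$ give all NHFs on $K$. Strictly concave $q$ give the functions with ellipsoidal contours. These include Gaussians, all unimodal elliptical densities, and every mixture of uniform distributions on a chain of ellipsoids. The ellipsoids in the chain need not share a center, axes or shape. NQFs are the convex case of the degree-2 kernel NHFs illustrated in [14, Fig. 1c].

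**Result 1.** *NQF densities $p\le M/\operatorname{vol}(K)$ on any convex body $K\subset\mathbb R^n$ can be learned to error $\epsilon$ by an efficient algorithm that uses $\operatorname{poly}(n,1/\epsilon,\log M)$ samples.*

A density on all of $\mathbb R^n$ is handled by conditioning on a ball that holds most of its mass. The uniform measure on $K$ can also be replaced by a known log-concave measure (Corollary 1).

The closest algorithmic results concern a single contour. De, Diakonikolas and Servedio [6] learn the uniform distribution on a halfspace of the Boolean cube. Canonne, De and Servedio [5] learn a known log-concave measure restricted to one halfspace, or a Gaussian restricted to one quadric. They also prove cryptographic hardness for general quadrics under log-concave measures, which is a reason to require concavity in (1).

In statistics, Polonik [17] estimates densities whose contours lie in a given class, by optimizing over that class. Xu and Samworth [20] treat log-concave densities whose contours are dilates of one body. We know of no earlier algorithm, polynomial in the dimension, for arbitrarily many contours of varying direction or shape.

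Our algorithm compares the data with uniform noise on a shrinking sequence of convex bodies. Shrinking a reference distribution toward the data is the densifier idea of [6]. A chain of intermediate distributions is used for density ratios in [18], and cutting a body with the help of uniform samples follows [1]. The main new step is Lemma 1. It replaces Kalai's Lipschitz condition by one small exceptional set that serves all levels at once.

### 1.2 Uphill Distributions

A decision tree on $\{0,1\}^n$ is uphill if its leaf values never decrease from left to right. We call $p$ an *uphill distribution* if the map $x\mapsto p(x)$ is computed by such a tree. The tree is unknown and may have $2^n$ leaves.

**Result 2.** *Uphill distributions can be learned to error $\epsilon$ from $O(n\log n/\epsilon^3)$ samples, by an efficient algorithm that outputs an uphill distribution. For large $n$ and $2^{-n/4}\le\epsilon\le1/100$, every algorithm needs $\Omega(n\log n/\epsilon^3)$ samples.*

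If the order of the $2^n$ points were known, the answer in this range would be $\Theta(n/\epsilon^3)$ [2, 7].

In preference learning, these orders are called lexicographic preference trees. Fargier, Gimenez and Mengin [9] proposed learning them greedily from positive examples, and our splitting rule is of the same kind. The sample bounds in [10] grow with the number of leaves. They also concern expected rank divided by $2^n$, a loss that does not control total variation. Blanc, Lange, Malik and Tan [3] learn decision tree distributions under other assumptions, in time exponential in the depth.

## 2 Preliminaries: Densities and Regression

We write $p(S)$ for the mass of a set $S$, $a_+=\max(a,0)$, and $B$ for the Euclidean unit ball. Arithmetic on real numbers has unit cost. "With high probability" means that the failure probability can be made any inverse polynomial at polynomial cost.

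### 2.1 Convex Bodies

Let $G$ be a convex body with uniform probability measure $u$. Put $R=4n$, and call $G$ *rounded* if $B\subseteq G\subseteq RB$. We use three known facts.

**Fact 1 ([8, 15]).** *Given a membership oracle for $G$ with $B\subseteq G\subseteq R_0B$, one can sample within total variation $\zeta$ of $u$ in time $\operatorname{poly}(n,\log R_0,1/\zeta)$. In the same time one can estimate $\operatorname{vol}(G)$ within a factor $1\pm\zeta$, with high probability. For any convex body, the empirical mean and covariance of polynomially many uniform samples yield, with high probability, an affine map that rounds it.*

We take $\zeta$ small enough that all samples used can be coupled to exact ones.

**Fact 2 (Remez inequality [4]).** *If $q$ has degree at most 2 and $\max_G|q|=1$, then $u(|q|\le\gamma)\le4n\sqrt\gamma$.*

**Fact 3.** *If $B\subseteq G$, the set $C\subseteq G$ is compact and convex, and $\rho\le1/n$, then $\operatorname{vol}((C+\rho B)\setminus C)\le2n\rho\operatorname{vol}(G)$.*

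Indeed, by Steiner's formula and the monotonicity of mixed volumes [19], the left side is at most $\operatorname{vol}(G+\rho B)-\operatorname{vol}(G)$. It remains to note that $G+\rho B\subseteq(1+\rho)G$.

Let $\phi_1,\dots,\phi_N$ be the monomials of degree at most 2 in $x/R$. For $q=\sum c_i\phi_i$, write $|q|_1=\sum|c_i|$. A quadratic bounded by 1 on $B$ has ordinary coefficients of absolute value at most 4. So for rounded $G$ and $D=4NR^2$,
$$\max_G|q|\le|q|_1\le D\max_G|q|.\tag{2}$$

### 2.2 Comparing Data with Noise

Let $p$ be an NQF density on $K$, and let $G\subseteq K$ be a convex body. On $G$ define
$$r=p\cdot\operatorname{vol}(G),\qquad f=\frac r{1+r},\qquad d\mu=(1+r)\,du .$$
Thus $f(x)$ is the probability that $x$ came from $p$ rather than from $u$. We have
$$f\,d\mu=dp,\qquad(1-f)\,d\mu=du,\qquad\mu(G)\le2 .$$
For a constant $v$ and a bounded function $s$,
$$\int_G(f-v)s\,d\mu=(1-v)\int_Gs\,dp-v\int_Gs\,du,\tag{3}$$
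which can be estimated by sampling. These notions are affine invariant, so we may take $G$ to be rounded.

For $0<v<1$, let $H_v=\{x\in G:f(x)>v\}$. By (1), there is a concave quadratic $q_v$ that is nonnegative on $H_v$ and nonpositive on $G\setminus H_v$. We normalize it so that $\max_G|q_v|=1$.

## 3 Learning Nested Quadric Densities

Regression on $f$ reveals $p$ wherever $r$ is bounded. The plan is to enclose the remaining region in a smaller convex body and repeat. The following theorem is the precise form of Result 1.

**Theorem 1.** *Let $K$ be given by a membership oracle, with $B\subseteq K\subseteq R_0B$, and let $p\le M/\operatorname{vol}(K)$ be an NQF density on $K$. There is an algorithm that, given $M$ and $\epsilon\in(0,1)$, uses $\operatorname{poly}(n,1/\epsilon,\log M)$ samples and $\operatorname{poly}(n,1/\epsilon,\log M,\log R_0)$ time. With probability at least $9/10$, it outputs a function $\hat p$ and a sampler, each within $L_1$ distance $\epsilon$ of $p$.*

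In the next three lemmas $G$ is rounded. The first says that a prediction far from $f$ must leave a residual that correlates with a quadratic.

**Lemma 1.** *For $\delta\in(0,1)$ there is $W=\operatorname{poly}(n,1/\delta)$ with the following property. For every finite $V\subset[0,1]$, there are quadratics $g_v$ with $|g_v|_1\le W$, and a function $e\ge0$ with $\int e\,d\mu\le\delta$, such that*
$$|f(x)-v|\le(f(x)-v)\,g_v(x)+e(x)\qquad\text{for all }x\in G,\ v\in V.$$

The proof is in Section 3.1. It is essential that $W$ does not depend on $|V|$, because the booster below uses more than $W$ levels. Discarding a margin around each of those contours separately could discard all of $G$.

The booster is a form of the branching-program method of [16, 14], now familiar as multicalibration [13, 11].

**Lemma 2.** *In time $\operatorname{poly}(n,1/\delta)$ one can find, with high probability, an $h:G\to[0,1]$ such that $\int|f-h|\,d\mu\le2\delta$.*

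*Proof.* Let $L=\lceil6W/\delta\rceil$, $\lambda=1/L$ and $V=\{0,\lambda,\dots,1\}$. Let $\mathcal S$ consist of the $\pm1$-valued tests $\pm\operatorname{sign}(\phi_i-\theta_j)$, where $\theta_j=-1+(2j-1)\lambda$ for $j=1,\dots,L$. Each $\phi_i$ is within $\lambda$ of an average of tests, everywhere on $G$. For $h:G\to V$, put
$$\Delta(h)=\sum_{v\in V}\max_{s\in\mathcal S}\int_{h=v}(f-v)s\,d\mu .$$
Applying Lemma 1 with $v=h(x)$ and integrating gives
$$\int|f-h|\,d\mu\le\delta+W(\Delta(h)+2\lambda).\tag{4}$$

Start with $h=0$. Using (3) and fresh samples, estimate every integral in $\Delta(h)$ within $\lambda/|V|$. For each $v$, let $s_v$ be the test with the largest estimate. If these estimates sum to at most $3\lambda$, stop. Then $\Delta(h)\le4\lambda$, and (4) gives the claim.

Otherwise, $\int(f-h)s_{h(x)}(x)\,d\mu\ge2\lambda$. Replace $h(x)$ by $h(x)+\lambda s_{h(x)}(x)$, clipped to $[0,1]$. This decreases $\int(f-h)^2d\mu$ by at least $4\lambda^2-\lambda^2\mu(G)\ge2\lambda^2$. That integral starts at most 1, so there are at most $L^2/2$ updates. The final $h$ is a branching program of polynomial size. □

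The next lemma performs one round of the algorithm.

**Lemma 3.** *Let $0<\beta\le1/100$. In time $\operatorname{poly}(n,1/\beta)$ one can find, with high probability, a function $\hat r:G\to[0,9]$ and a convex body $G'\subset G$, cut out by one quadratic inequality, such that*
$$\tfrac23\le u(G')\le\tfrac56,\qquad\int_{G\setminus G'}|r-\hat r|\,du\le11\beta .$$

*Proof.* Let $\gamma=(\beta/4n)^2$ and $\kappa=\beta\gamma/120$. Use Lemma 2 to find $h$ with $\int|f-h|\,d\mu\le\kappa$. Define the following subsets of $G$:
$$X_0=\{h\le\tfrac34\},\qquad X_1=\{h\ge\tfrac{17}{20}\},\qquad Z=\{|f-h|\ge\tfrac1{20}\}.$$
Then $u(Z)+p(Z)=\mu(Z)\le20\kappa$. Let $\mathcal Q$ be the set of concave quadratics with $|q|_1\le D/\gamma$, and consider the convex objective
$$J(q)=\int_{X_0}(1+q)_+\,du+\int_{X_1}(-q)_+\,dp .$$

By (2), $q^*=q_{4/5}/\gamma$ lies in $\mathcal Q$. On $X_1\setminus Z$ we have $f>4/5$, so $q^*\ge0$. On $X_0\setminus Z$ we have $f<4/5$, so $(1+q^*)_+$ is at most 1 and vanishes unless $|q_{4/5}|\le\gamma$. On $Z$ both integrands are at most $2/\gamma$. Fact 2 now gives
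$$J(q^*)\le\beta+40\kappa/\gamma\le2\beta .$$

On $\mathcal Q$, the integrands are bounded by $1+D/\gamma$ and are 1-Lipschitz in $q$ for the norm $|\cdot|_1$. By Hoeffding's inequality on a net, polynomially many samples estimate $J$ within $\beta$ throughout $\mathcal Q$. Concavity is a semidefinite constraint, so the ellipsoid method minimizes the empirical objective within $\beta$ in polynomial time. We obtain $q\in\mathcal Q$ with $J(q)\le5\beta$.

Let $S=\{x\in G:q(x)\ge-1/2\}$. The bound on $J(q)$ implies
$$u(S\cap X_0)\le10\beta,\qquad p(X_1\setminus S)\le10\beta .$$
Outside $X_0\cup Z$ we have $f>7/10$, that is, $r>7/3$. Since $\int r\,du\le1$, Markov's inequality gives $u(S)\le3/7+20\kappa+10\beta<2/3$.

If $q$ is constant, then $S$ is empty, and we replace $q$ by a coordinate function. Now $q(x)$ has no atoms under $u$. Take $G'=G\cap\{q\ge\theta\}$, where $\theta$ is the lower quartile of $q$ on a uniform sample. With high probability $u(G')\in[2/3,5/6]$. Since $u(G')>u(S)$, we have $G'\supseteq S$.

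Finally, let $\psi(a)=\min(a/(1-a),9)$, with $\psi(1)=9$. This function is 100-Lipschitz, and $\psi(f)=\min(r,9)$. Put $\hat r=\psi(h)$. The set $\{r>9\}=\{f>9/10\}$ lies in $X_1\cup Z$, so
$$\int_{G\setminus G'}|r-\hat r|\,du\le100\kappa+p(\{r>9\}\setminus G')\le120\kappa+10\beta\le11\beta.\qquad\square$$

*Proof (of Theorem 1).* Let $T=\lceil6\ln(4M/\epsilon)\rceil$, $\beta=\epsilon/(100T)$ and $G_0=K$. For $k=0,\dots,T-1$, round $G_k$ and apply Lemma 3 to obtain $\hat r_k$ and $G_{k+1}$. Each body has a membership oracle. Rejection sampling from $G_k$ supplies the samples needed to round $G_{k+1}$, after which Fact 1 samples from $G_{k+1}$ directly. Thus every round takes polynomial time, and we can make all rounds succeed with probability at least $9/10$.

Define $\tilde p=\hat r_k/\operatorname{vol}(G_k)$ on $G_k\setminus G_{k+1}$, and $\tilde p=0$ on $G_T$. Since $p(G_T)\le M(5/6)^T\le\epsilon/4$,
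$$\|\tilde p-p\|_1\le11\beta T+\epsilon/4\le0.36\,\epsilon .$$
To obtain $\hat p$, replace each $1/\operatorname{vol}(G_k)$ by an estimate with relative error $\epsilon/4$. This adds at most $0.34\,\epsilon$ to the error.

To sample, choose $k<T$ uniformly and $x$ uniformly in $G_k$. Reject if $x\in G_{k+1}$, and otherwise accept with probability $\hat r_k(x)/9$. The acceptance probability is $\Omega(1/T)$. The output has density $\tilde p/\|\tilde p\|_1$, which is within $0.72\,\epsilon$ of $p$. This leaves room for the error of the uniform samplers. □

The appendix derives the following extension.

**Corollary 1.** *Let $U:K\to[0,\Lambda]$ be a known continuous convex function, with $\Lambda\ge1$. Suppose that $p\le M/\operatorname{vol}(K)$ is a density and $e^Up$ is an NQF. Then a sampler within $\epsilon$ of $p$ can be learned in time $\operatorname{poly}(n,1/\epsilon,\Lambda,\log M,\log R_0)$.*

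### 3.1 Proof of Lemma 1

The measure $\mu$ may be concentrated on a tiny set, so volume estimates do not control it. They do control overestimates of $f$, because $(v-f)_+\,d\mu\le du$. We therefore begin with a one-sided inequality.

Let $\eta=1/\lceil12/\delta\rceil$, $\rho=\eta^2/n$ and $\gamma=(\eta/4n)^2$. We will find quadratics $a_v$, and sets $E,E'$ with $u(E)\le2\eta$ and $u(E')\le\eta$, such that for all $v\in V$,
$$(v-f)_+\le(f-v)a_v+e_0,\qquad\text{where }e_0=\eta+(1-f)(\mathbf 1_E+2\cdot\mathbf 1_{E'}).\tag{5}$$
For the endpoints, take $a_0=0$ and $a_1=-1$. Call $v\in V\cap(0,1)$ *wide* if $\max_Gq_v>\gamma$, and *narrow* otherwise.

**Case 1: wide levels.** For $s\in\{\eta,2\eta,\dots,1-\eta\}$, let $C_s=G\cap\{q_s\ge0\}$. This convex set contains $H_s$ and differs from it by a null set. Define
$$E=G\cap\bigcup_s\big((C_s+\rho B)\setminus H_s\big).$$
By Fact 3, $u(E)\le2n\rho/\eta=2\eta$.

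For wide $v$, take $a_v=2Rq_v/(\rho\gamma)$. Then $(f-v)a_v\ge0$ on $G$. So (5) holds at $x$ if $v-f(x)\le\eta$ or if $x\in E$.

For any other $x$, choose a grid value $s$ with $f(x)\le s<v$. Since $x\notin H_s$ and $x\notin E$, the point $x$ is at distance more than $\rho$ from $C_s$, and hence from $H_v\subseteq C_s$. Let $z$ maximize $q_v$ on $G$. Then $q_v(z)>\gamma$, so $z\in H_v$.

Let $x'=(1-\tau)x+\tau z$ be the point at distance $\rho$ from $x$ on the segment to $z$. We have $\rho/2R\le\tau<1$ and $x'\in G\setminus H_v$. By concavity,
$$0\ge q_v(x')\ge(1-\tau)q_v(x)+\tau\gamma .$$
Thus $q_v(x)\le-\rho\gamma/2R$. This means $a_v(x)\le-1$, which proves (5).

**Case 2: narrow levels.** If there are none, let $E'=\emptyset$. Otherwise let $w$ be the smallest narrow level. We use the same polynomial $a_v=q_w/\gamma$ for *all* narrow $v$. Put $E'=G\cap\{|q_w|\le\gamma\}$. By Fact 2, $u(E')\le\eta$.

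Outside $E'$ we have $q_w<-\gamma$, because $w$ is narrow. There $f\le w\le v$ and $a_v\le-1$, so (5) holds.

On $E'$ we have $|a_v|\le1$. If $f>v$, then $f>w$ and $a_v\ge0$, so (5) holds. If $f\le v$, then
$$(v-f)-(f-v)a_v\le2(v-f)\le2(1-f),$$
and (5) holds again.

To finish, note that $|f-v|=2(v-f)_++(f-v)$. So (5) gives the inequality of the lemma with $g_v=2a_v+1$ and $e=2e_0$. Since $(1-f)\,d\mu=du$,
$$\int e\,d\mu\le2\big(2\eta+u(E)+2u(E')\big)\le12\eta\le\delta .$$
By (2), we may take $W=1+4RD/(\rho\gamma)$. □

## 4 Learning Uphill Distributions

Now let $p$ be an uphill distribution on $\{0,1\}^n$, with $n\ge2$, and let $\epsilon\le1/2$. A *half* of a subcube $Q$ is obtained by fixing one of its free variables.

Every subcube $Q$ of positive dimension has a half $Q^-$ and a number $\theta_Q\ge0$ such that
$$p\le\theta_Q\ \text{ on }Q^-,\qquad p\ge\theta_Q\ \text{ on }Q\setminus Q^-.\tag{6}$$
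To find them, follow the target tree until it first tests a variable that is free in $Q$. If a leaf comes first, then $p$ is constant on $Q$ and any half will do. Fix one such choice for each $Q$.

The algorithm is given in Figure 1. Its tree has a fixed shape, which is a dyadic version of Birgé's partition [2]. Only the tests and the leaf values depend on the data.

> To **split** a subcube $Q$, make a half $L(Q)$ with the fewest sample points its left child, and the opposite half its right child.
>
> 1. Let $k=\lceil\log_2(1/\epsilon)\rceil$ and $Q_n=\{0,1\}^n$.
> 2. For $d=n-1,\dots,0$, split $Q_{d+1}$ into a left child $A_d$ and a right child $Q_d$.
> 3. Split each $A_d$ recursively into a complete tree of depth $\min(k,d)$.
> 4. Give each leaf the value (fraction of the sample in the leaf)/(size of the leaf).
> 5. Start with each leaf as its own block. While a block has a larger value than the next block to its right, merge the two and spread their total mass evenly.
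>
> **Fig. 1.** A proper learner for uphill distributions.

The output is an uphill distribution with at most $n2^k+1$ leaves. The next theorem gives the upper bound in Result 2. The lower bound is proved in the appendix.

**Theorem 2.** *There is a constant $C$ such that, given $m\ge Cn\ln(2n)/\epsilon^3$ samples, the algorithm of Figure 1 has error at most $7\epsilon$ with probability at least $9/10$.*

The algorithm need not recover the target's tests. We measure its mistakes by the *defect* of the tree $\mathcal T$ that it builds,
$$\operatorname{def}(\mathcal T)=\sum_{Q\text{ internal}}\big(p(L(Q))-p(Q^-)\big).$$

**Lemma 4.** *For any tree $\mathcal T$ of the shape in Figure 1, there is a function $\bar g$, constant on its leaves and nondecreasing from left to right, such that $\|p-\bar g\|_1\le\epsilon+2\operatorname{def}(\mathcal T)$.*

*Proof.* Write $L=L(Q)$ and $\theta=\theta_Q$. By (6) and $|L|=|Q^-|$,
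$$\sum_L(p-\theta)_++\sum_{Q\setminus L}(\theta-p)_+=\sum_L(p-\theta)+\sum_Q(\theta-p)_+=p(L)-p(Q^-).\tag{7}$$

Assign an interval to each node, starting with $[0,\infty)$ at the root. At node $Q$, clip $\theta_Q$ into its interval and cut the interval there. Give the closed lower part to the left child and the closed upper part to the right child. Let $g(x)$ be $p(x)$ clipped into the interval of its leaf.

Passing from $Q$ to its left child changes the clipped value by at most $(p(x)-\theta_Q)_+$. Passing to its right child changes it by at most $(\theta_Q-p(x))_+$. So (7) gives $\|p-g\|_1\le\operatorname{def}(\mathcal T)$. Moreover, every value of $g$ on a leaf is at most every value on a later leaf.

Let $\bar g$ be $g$ averaged over each leaf. Put $b_d=\max_{A_d}g$ and $b_n=0$. The oscillations of $g$ on the leaves of $A_d$ sum to at most $b_d-b_{d+1}$. These leaves are single points or have size $2^{d-k}$. Hence
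$$\|g-\bar g\|_1\le2^{-k}\sum_d2^d(b_d-b_{d+1})\le2^{-k}\int_0^\infty|\{g>t\}|\,dt=2^{-k}\|g\|_1 .$$
The second inequality holds because $g\ge b_d$ on the $2^d$ points of $Q_d$. Since $\|g\|_1\le1+\operatorname{def}(\mathcal T)$, the lemma follows. □

Call $Q_n,\dots,Q_1$ the *spine*. The algorithm may pass over the same correct test at many nodes of the spine, so one sampling error could be charged up to $n$ times. The next lemma shows that little mass is charged often.

**Lemma 5.** *For any possible spine, let $Y(x)$ be the number of indices $i$ with $x\in Q_i^-$. Then $p(Y\ge t)\le2^{3-t}$ for all integers $t\ge1$.*

*Proof.* Let $\pi(1)\ge\pi(2)\ge\cdots$ be the values of $p$ in sorted order, padded with zeros. If $x\in Q_i^-$, then (6) gives $p(x)\le\pi(2^{i-1})$.

A point $x\in A_d$ lies in $Q_i$ only for $i>d$. So $Y(x)\ge t$ implies $x\in Q_i^-$ for some $i\ge d+t$, and then $p(x)\le\pi(2^{d+t-1})$. The single point of $Q_0$ obeys the same bound as that of $A_0$. Therefore
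$$p(Y\ge t)\le2\sum_{d\ge0}2^d\pi(2^{d+t-1})\le2^{2-t}\sum_{i\ge0}2^i\pi(2^i)\le2^{3-t},$$
where the last step is Cauchy condensation. □

*Proof (of Theorem 2).* Divide the internal nodes into groups. Group 0 is the spine. For $1\le j\le k$, group $j$ consists of the internal nodes at depth $j-1$ in the trees on the sets $A_d$. Define
$$F_j=\sum_{Q\text{ in group }j}\big(\mathbf 1_{L(Q)}-\mathbf 1_{Q^-}\big).$$
Then $\operatorname{def}(\mathcal T)=\sum_j\mathrm E_p[F_j]$. By the splitting rule, each $F_j$ has empirical mean at most 0.

The function $F_j$ is determined by the splits in groups $0,\dots,j$, of which there are at most $n2^j$. It therefore belongs to a family of at most $(2n)^{n2^j}$ functions that does not depend on the sample.

For $j\ge1$ the nodes of a group are disjoint, so $|F_j|\le1$ and Hoeffding's inequality applies. For $j=0$ we have $|F_0|\le1+Y$. By Lemma 5 and Bernstein's inequality for subexponential variables, each fixed $F_0$ has an empirical deviation of $a\le1$ with probability at most $2e^{-cma^2}$, for an absolute constant $c>0$.

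A union bound now shows that, except with probability $2^{-j}/100$,
$$\mathrm E_p[F_j]\le O\Big(\sqrt{n2^j\ln(2n)/m}\Big).$$
These bounds grow geometrically in $j$, and $2^k\le2/\epsilon$. So for large enough $C$, we have $\operatorname{def}(\mathcal T)\le\epsilon$ with probability at least $0.98$. Lemma 4 then gives $\|p-\bar g\|_1\le3\epsilon$.

Let $\tilde p$ be the histogram of step 4, and let $\bar p$ be $p$ averaged over each leaf. There are at most $(2n)^{n2^k}$ possible trees, each with at most $2^{n2^k+1}$ unions of leaves. Hoeffding's inequality over all these sets gives $\|\tilde p-\bar p\|_1\le\epsilon$ with probability at least $0.98$. Averaging is an $L_1$ contraction, so $\|\tilde p-\bar g\|_1\le4\epsilon$.

It remains to check step 5. View a merge as a continuous transfer of mass from the left block to the right block. Throughout the transfer, every residual (current value minus $\bar g$) on the left is at least every residual on the right, because $\bar g$ is nondecreasing. By convexity of the absolute value, the distance to $\bar g$ does not increase. The output is thus within $4\epsilon$ of $\bar g$, and within $7\epsilon$ of $p$. □

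## 5 Conclusions and Future Work

Both of Kalai's classes can be learned without labels. On a convex body, nestedness and convexity take the place of smoothness, and they also handle ellipsoidal contours. For uphill trees, the sample complexity is determined up to a constant factor.

The polynomial in Theorem 1 is large, and we have not tried to reduce it. We do not know whether the theorem extends to all concave polynomials of a fixed higher degree, since Lemma 3 would have to optimize over that cone. We also do not know whether all NHF distributions on $\{0,1\}^n$ can be learned efficiently. That class contains uphill distributions, product distributions and the halfspace distributions of [6], but Facts 2 and 3 have no direct analogue there.

## A Additional Proofs

*Proof (of Corollary 1).* We use the standard approximation of a log-concave measure by a marginal of a convex body. Let $\ell=\lceil8\Lambda^2/\epsilon\rceil$ and
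$$K'=\{(x,y)\in K\times\mathbb R^\ell:\|y\|\le1-U(x)/\ell\}.$$
This body is convex and lies between the balls of radii $1/2$ and $R_0+1$.

Keep each sample $x$ with probability $e^{U(x)}(1-U(x)/\ell)^\ell$. This number lies in $[1-\epsilon/8,1]$, because $-t-t^2\le\ln(1-t)\le-t$ for $0\le t\le1/2$. So the law of the kept samples is within $\epsilon/4$ of $p$ in $L_1$.

Append to each kept $x$ a uniform point $y$ of its fiber in $K'$. The pair has density exactly proportional to $e^{U(x)}p(x)$, which is an NQF on $K'$. This density is at most $2Me^\Lambda/\operatorname{vol}(K')$. Apply Theorem 1 with accuracy $\epsilon/2$, and discard $y$ from the sampler's output. □

*Proof (of the lower bound in Result 2).* Let $k$ be the largest integer with $2^{-k}>64\epsilon$, so that $0\le k\le n/4$. Put $\alpha=2^{-k}/4$, $a=\lfloor n/2\rfloor$ and $b=a2^k$.

Fix any spine. Split each of $A_{n-1},\dots,A_{n-a}$ into $2^k$ subcubes by a fixed complete tree. Number these *cells* $0,\dots,b-1$ from left to right. Each has at least $s=\lceil n/4\rceil$ free variables.

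Give the points of cell $i$ the value $c\,2^{i/2^k}$, and give the points of $Q_{n-a}$ the value $c\,2^a$, where $c$ is the normalizing constant. Each cell has mass between $c\,2^{n-k-1}$ and $c\,2^{n-k}$, and $Q_{n-a}$ has mass $c\,2^n$. Hence each cell has mass at least $1/(4b)$.

For $\sigma\in\{1,\dots,s\}^b$, define $p_\sigma$ as follows. On cell $i$, multiply the value by $1+\alpha$ if its $\sigma_i$-th free variable is 1, and by $1-\alpha$ otherwise. This preserves the mass of each cell. Since $(1+\alpha)/(1-\alpha)\le2^{4\alpha}=2^{1/2^k}$, each $p_\sigma$ is an uphill distribution.

If $\sigma_i\ne\sigma_i'$, cell $i$ contributes at least $\alpha/(4b)$ to $\|p_\sigma-p_{\sigma'}\|_1$. Greedy packing gives at least $s^b/(2^bs^{b/2})=e^{\Omega(b\log n)}$ vectors that differ pairwise in at least $b/2$ positions. Their distributions are at pairwise distance at least $\alpha/8>2\epsilon$, so an $\epsilon$-accurate learner identifies which one generated the data.

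On the other hand,
$$\mathrm{KL}(p_\sigma\|p_{\sigma'})\le\chi^2(p_\sigma\|p_{\sigma'})\le\frac{4\alpha^2}{1-\alpha}\le6\alpha^2 .$$
By Fano's inequality, the learner needs $\Omega(b\log n/\alpha^2)=\Omega(n\log n/\epsilon^3)$ samples. □
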